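# Curve and Surface Reconstruction under Unknown Symmetric Normal Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We reconstruct a closed $C^2$ manifold from samples displaced in the normal directions by symmetric noise. The noise law is unknown, does not shrink with the number $n$ of samples, and may vary discontinuously from point to point. We assume that the amplitude is at most one third of the reach, and that the density of the samples is bounded above, and bounded below near the manifold, by known constants. For curves and surfaces in any fixed ambient dimension, the output is with high probability isotopic to the manifold and within Hausdorff distance $O(\sqrt{\ln n/n})$ of it. This is optimal up to a factor $\sqrt{\ln n}$. In dimension $d\ge3$ the error is $O((\ln n/n)^{1/d})$. The method searches over candidate manifolds, and we do not bound its running time.

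## 1 Introduction

Reconstruction algorithms take sample points from an unknown curve or surface and return an approximation of it. The approximation is *faithful* if it has the right topology and its points and tangents converge to the true ones as the sample grows. Amenta, Bern, and Eppstein [5] gave such a guarantee for noiseless samples of plane curves.

Cheng, Funke, Golin, Kumar, Poon, and Ramos [9] showed that faithful reconstruction of plane curves remains possible when the noise amplitude stays fixed. Each of their samples is moved along the normal by an amount uniform in $[-\delta,\delta]$, with one unknown $\delta$ for the whole curve. Their algorithm takes cubic time and has error about $n^{-1/8}$. They asked whether more general noise can be analyzed. They also compared their model with that of Dey and Goswami [10] for surfaces, in which the amplitude may vary with the position but must decrease as the sampling gets denser.

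Later work has largely kept one of these two restrictions. Aamari and Levrard [1, 2] and Puchkin and Spokoiny [21] allow general noise laws, and their error bounds tend to zero only if the amplitude does. Li and Yao [19] obtain error $O(\sigma^2)$ under isotropic noise of level $\sigma$. The results that give convergence at a fixed amplitude impose the same noise structure everywhere. Genovese et al. [15] give the bound $O((\ln n/n)^{2/(d+2)})$ for $d$-manifolds under uniform noise in normal balls of one radius. Aizenbud and Sober [3] treat uniform samples from a tube, and Fefferman et al. [14] treat Gaussian noise. Capitao-Miniconi, Gassiat, and Lehéricy [8] allow an unknown law, provided that the noise is independent of the position and has two independent blocks of coordinates.

Requiring only that the normal noise have mean zero makes the unknown curve a principal curve in the sense of Hastie and Stuetzle [18]. Duchamp and Stuetzle [11, 12] showed that a distribution can have many principal curves, and that they are saddle points of the mean squared distance. So a stronger centering condition is needed.

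We show that symmetry suffices. Each point of the manifold may have its own symmetric noise law, with its own amplitude and shape, subject to the density and amplitude bounds in Section 2. No continuity is required, and the noise need not have a sharp edge. For curves and surfaces the error is $O(\sqrt{\ln n/n})$, within a factor $\sqrt{\ln n}$ of the error for locating a known sphere under known smooth noise. For surfaces this equals the bound given in [15] for uniform noise. The guarantee also tolerates small violations of the model: if an adversary moves each sample by at most $\epsilon$, the error increases by $O(\epsilon)$.

The rate is notable because no nonparametric smoothing cost appears, although the manifold is only twice differentiable. The reason is that a wrong tangent sends samples on opposite sides of the manifold to different projections. Symmetry therefore forces the error to satisfy a family of elliptic equations. For the first moment this effect is the second variation studied in [11]. Our contribution is to show that the whole family, whose coefficients are unknown and merely bounded, has no nonzero solution, and to do so quantitatively for finite samples.

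Section 2 gives the model, and Section 3 gives the algorithm. Section 4 states the results and outlines the proof. Section 5 collects basic lemmas, Sections 6–10 contain the analysis, and Section 11 lists open problems.

## 2 Sampling and noise model

Fix integers $1\le d<D$ and a number $B\ge3$, and put $m=D-d$. The *reach* of a manifold is its distance from its medial axis, that is, its minimum local feature size. Let $\mathcal M$ be the class of nonempty compact $d$-dimensional $C^2$ submanifolds of $\mathbb R^D$ without boundary that have reach at least 1 and lie within distance $B$ of the origin. They need not be connected.

Let $M\in\mathcal M$ be unknown. The samples are $X_i=Y_i+V_i$ for $1\le i\le n$, where $Y_i\in M$ and $V_i$ is normal to $M$ at $Y_i$. The pairs $(Y_i,V_i)$ are independent. They have a common density $q(y,v)$ with respect to volume on $M$ times Lebesgue measure on the normal space. The function $q$ is unknown and measurable, and satisfies:

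- **(N1)** $q(y,-v)=q(y,v)$.
- **(N2)** $q\le B$, and $q(y,v)=0$ if $|v|>1/3$.
- **(N3)** $q(y,v)\ge1/B$ if $|v|\le1/B$.

The algorithm receives points $\tilde X_i$ with $|\tilde X_i-X_i|\le\epsilon$, which an adversary may choose after seeing all the samples. The main case is $\epsilon=0$. The algorithm knows $d$, $B$ and $\epsilon$.

Every instance of the model in [9] with $\delta>0$ satisfies these conditions for some $B$. More generally, let the density of $Y$ lie between two positive constants. At each point, choose any symmetric noise density with amplitude at most $1/3$. It is enough that these densities have a common upper bound and a common positive lower bound on a fixed ball about zero. Note that (N1) concerns the displacement $V$. The uniform distribution on a curved tube generally does not satisfy it.

## 3 Algorithm

The algorithm selects a manifold about which the samples look symmetric. For $N\in\mathcal M$, let $\pi_N(X)$ be the point of $N$ nearest to $X$, called the *foot* of $X$. The *mirror image* of $X$ is $R_N(X)=2\pi_N(X)-X$. Put
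$$\delta_n=\Big(\frac{\ln n}{n}\Big)^{1/\max\{d,2\}},\qquad w=C_0(\delta_n+\epsilon),\qquad \vartheta=w^{1/D},$$
where $C_0\ge1$ is a constant depending on $D$ and $B$.

Let $\Delta_r\subset\mathbb R^d$ be the open ball of radius $r$ about the origin. Let $c_0$ be the small constant in Lemma 5.1, and write $\Delta=\Delta_{c_0}$. Fix a smooth radial probability density $K$ supported in $\Delta_1$ and positive on the closure of $\Delta_{1/2}$. Set $K_w(x)=w^{-d}K(x/w)$.

A *window* of $N$ is an orthonormal coordinate system $(x,z)\in\mathbb R^d\times\mathbb R^m$ with two properties. Its origin is within distance $c_0$ of $N$, and its $x$-plane is within angle $c_0$ of the tangent space at the foot of the origin.

In a window, consider the samples whose feet satisfy $|x|,|z|<5c_0$. Let $x_i$ be the $x$-coordinate of the foot of such a sample, and let $u_i$ be the $z$-component of the vector from the foot to the sample. For a function $\psi(x,u)$ that is odd in $u$, define the weighted sum of point masses
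$$\mu_\psi^N=\frac1n\sum_i\psi(x_i,u_i)\,\boldsymbol\delta_{x_i}.$$
Under symmetry the weights should nearly cancel. We measure the flow needed to cancel them:
$$\|\mu\|_*=\min\{\|F\|_{L^{2d}(\Delta)}:\ \operatorname{div}F=K_w*\mu\text{ in }\Delta\}.$$

SCREENING: Keep the manifolds $N\in\mathcal M$ that pass three tests.

1. Every $\tilde X_i$ is within $1/3+\vartheta$ of $N$.
2. Every point of $N$ is within $\vartheta$ of some $\tilde X_i$.
3. In every ball, the number of points $\tilde X_i$ and the number of points $R_N(\tilde X_i)$ differ by at most $\vartheta n$.

BALANCING: For $\alpha\in\mathbb Z^d$ and $\beta\in\mathbb Z^m$, let $\psi_{\alpha\beta}(x,u)=e^{\mathrm i\alpha\cdot x}\sin(\beta\cdot u)$. Using the points $\tilde X_i$, give each surviving $N$ the *imbalance*
$$\tilde I(N)=\sup_{\text{windows}}\ \sup_{\alpha,\beta}\ \frac{\|\mu^N_{\psi_{\alpha\beta}}\|_*}{1+|\alpha|+|\beta|}.$$

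OUTPUT: Return any survivor whose imbalance is within $w$ of the infimum over all survivors.

We write $I(N)$ for the imbalance computed from the unperturbed samples $X_i$. The algorithm never estimates $q$. It is a selection rule over $\mathcal M$, and we do not claim an efficient implementation.

## 4 Overview of analysis

Let $d_H$ denote the Hausdorff distance.

**Main Theorem** *There are positive constants $C_0$, $C$ and $w_0$, depending only on $D$ and $B$, for which the following holds. Let $M\in\mathcal M$, assume (N1)–(N3), and suppose that $n\ge2$ and $w=C_0(\delta_n+\epsilon)\le w_0$. With probability at least $1-1/n$, for every allowed perturbation of the samples, some manifold survives SCREENING, and every possible output $N$ has these properties.*

- *$d_H(M,N)\le Cw$.*
- *For each $y\in N$, the angle between the tangent spaces of $N$ at $y$ and of $M$ at $\pi_M(y)$ is at most $C\sqrt w$.*
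- *$N$ is isotopic to $M$.*

For $d\le2$, the next statement shows that the distance bound is optimal up to a factor $\sqrt{\ln n}$.

**Proposition 4.1** *Let $B$ be large enough in terms of $D$, and let $\epsilon\le1$. Every reconstruction method has Hausdorff error at least $c(n^{-1/2}+\epsilon)$ with probability at least $1/3$ on some instance of the model, where $c>0$ depends only on $D$.*

The following first-order computation motivates the proof. Let $M$ be a horizontal line and let $N$ be the graph of a small function $h$. Replacing $M$ by $N$ moves the foot of a sample at height $u$ by about $uh'$, and changes its height by about $-h$. If both curves are balanced for an odd function $\psi(u)$, then
$$(A_\psi h')'+c_\psi h\approx0,\qquad A_\psi=\int u\psi q\,du,\quad c_\psi=\int\psi'q\,du.$$
A single equation of this kind has oscillating solutions. For Gaussian noise of variance $s^2$, even the whole family does: $A_\psi=s^2c_\psi$ for every $\psi$, so $\cos(x/s)$ solves all the equations. The proof must therefore use the bound on the amplitude, without knowing how the noise density decays.

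We do so at the place where $M$ and $N$ are farthest apart. They have a common normal line there, and reflecting alternately in $M$ and $N$ pushes points along this line until they leave the support of the noise. This shows that the error tends to zero (Section 7). It gives no useful rate, because nearby points may drift from the line exponentially fast in the number of reflections.

Section 8 controls the drift. We derive the elliptic equations directly for the finite sample. Harnack's inequality then shows that the error falls off at most quadratically from its maximum, in proportion to that maximum. With this bound we build an odd function whose empirical mean changes too much between $M$ and $N$ for both to be balanced.

## 5 Notations and preliminaries

The letters $c$ and $C$ denote positive constants that depend only on $D$ and $B$. Any further dependence is indicated. For $g:\mathbb R^d\to\mathbb R^m$, we write $\nabla g$ for the $m\times d$ Jacobian. Matrices and second derivatives carry operator norms.

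Integration in the first coordinate writes any bounded function $G$ on $\Delta$ as $\operatorname{div}F$ with $\|F\|_\infty\le C\|G\|_\infty$. We use this fact several times.

The first lemma lists standard properties of the reach [13, 20].

**Lemma 5.1** *Let $N\in\mathcal M$.*

*(i) If $v$ is normal at $y\in N$ and $|v|<1$, then $\pi_N(y+v)=y$. For $s<1$, the map $\pi_N$ is $(1-s)^{-1}$-Lipschitz on the set of points within distance $s$ of $N$.*

*(ii) For $y,y'\in N$, the distance from $y'$ to the affine tangent space at $y$ is at most $|y-y'|^2/2$.*

*(iii) There is a constant $c_0\le1/100$ such that, in every window, $N\cap\{|x|,|z|<5c_0\}$ is the graph of a function $g$ on $\Delta_{5c_0}$ with*
$$|\nabla g|\le0.1,\qquad|\nabla^2g|\le1.1.\tag{1}$$

The Jacobian of $(y,v)\mapsto y+v$ lies between $(2/3)^d$ and $(4/3)^d$ when $|v|\le1/3$. So the law $P$ of a sample has Lebesgue density at most $C$ everywhere, and at least $c$ within distance $1/B$ of $M$.

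The next three lemmas are proved in the appendix.

**Lemma 5.2** *If $M,N\in\mathcal M$ and $d_H(M,N)\le H$, then the tangent spaces at any $y\in M$ and $y'\in N$ with $|y-y'|\le H$ make an angle at most $C\sqrt H$.*

**Lemma 5.3** *Let $g$ be a $C^2$ function satisfying (1). On $\{|x|<3c_0,\ |u|<0.4\}$, the map*
$$\Xi_g(x,u)=\big(x-\nabla g(x)^Tu,\ g(x)+u\big)$$
*is a $C^1$ diffeomorphism onto its image, and both it and its inverse are $C$-Lipschitz. The symmetric matrix $Q=\mathrm{Id}+\nabla g^T\nabla g-u\cdot\nabla^2g$ has its eigenvalues in $[1/2,2]$.*

We call $(x,u)$ the *$g$-coordinates* of $\Xi_g(x,u)$. If $g$ describes $N$ in a window, they are the coordinates used in Section 3.

The last lemma follows from the De Giorgi–Nash–Moser theory by Campanato's comparison method [16, 17]. Given an exponent $\gamma\in(0,1/2]$, put
$$[E]_r=\sup_U\ s^{1-\gamma}r^\gamma\Big(\frac1{|U|}\int_U|E|^2\Big)^{1/2},$$
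where $U$ ranges over the balls in $\Delta_r$ and $s$ is the radius of $U$. Then $[1]_r=r$, and $[E]_r\le C\|E\|_{L^{2d}}$ for $r\le1$.

**Lemma 5.4** *Let $A_1,\dots,A_m$ be measurable symmetric matrix fields with eigenvalues in a fixed compact subinterval of $(0,\infty)$. There are $\gamma\in(0,1/2]$, $\kappa_*>0$ and $C$, depending only on this interval and the dimensions, with the following properties. Suppose that $\phi\in H^1(\Delta_{2r};\mathbb R^m)$ is a weak solution of*
$$\operatorname{div}(A_j\nabla\phi_j+F_j)=G_j,\qquad |F_j|+r|G_j|\le\kappa_*|\nabla\phi|+E\qquad(1\le j\le m).$$

*(i) $[\nabla\phi]_r+\sup_{\Delta_r}|\phi|\le C\big(r^{-d/2}\|\phi\|_{L^2(\Delta_{2r})}+[E]_{2r}\big)$.*

*(ii) If $\phi$ is scalar and nonnegative and $|F|+r|G|\le E$, then $\sup_{\Delta_r}\phi\le C\big(\inf_{\Delta_r}\phi+[E]_{2r}\big)$.*

## 6 Counting samples

This section contains all the probability in the proof of the Main Theorem. We assume throughout that $w$ is small.

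### 6.1 Samples in thin tubes

We use the relative Vapnik–Chervonenkis inequality [6, Theorem 5.1]. For a class of sets of bounded VC dimension, the empirical measure $P_n$ satisfies, with probability at least $1-n^{-2}$,
$$|P_n(A)-P(A)|\le C\sqrt{P(A)\ln n/n}+C\ln n/n\quad\text{for all }A\text{ in the class}.\tag{2}$$
We apply this to the balls and parallelepipeds of $\mathbb R^D$. We do so both for the points $Y_i+V_i$ and for the points $Y_i-V_i$, which also have law $P$. From now on we assume that both events hold.

Put $\sigma=1/(4B)$. Given a unit vector $e\in\mathbb R^m$, write $u=u_ee+u'$ with $u'\perp e$. Define
$$U(e,\kappa)=\{|u_e|\le\sigma,\ |u'|\le\kappa\},\qquad U^-(e,\kappa)=\{\sigma/4\le u_e\le3\sigma/4,\ |u'|\le\kappa/2\}.$$

**Lemma 6.1** *Let $g$ satisfy (1) in any orthonormal coordinates, and let $x\in\Delta$. Let $(x_i,u_i)$ be the $g$-coordinates of those samples $X_i$ that have them.*

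*(i) At most $Cnw^d$ samples have $|x_i-x|\le3w$.*

*(ii) Fix $r_0\in(0,\sigma]$, and let $C_0$ be large and $w$ small in terms of $r_0$. For every $e$ and every $\kappa\in[r_0,\sigma]$, at most $Cnw^d\kappa^{m-1}$ samples have $|x_i-x|\le w$ and $u_i\in U(e,\kappa)$. If the graph of $g$ over $\Delta_{3c_0}$ is within distance $\sigma$ of $M$, then at least $cnw^d\kappa^{m-1}$ samples have $|x_i-x|\le w/2$ and $u_i\in U^-(e,\kappa)$.*

*The constants $c$ and $C$ do not depend on $r_0$ or $C_0$.*

*Proof.* The map $u\mapsto\Xi_g(x,u)$ is affine. By Lemma 5.3, the regions in the two upper bounds lie within distance $Cw$ of the images of $\{|u|<0.4\}$ and $U(e,\kappa)$ under this map. So they fit in parallelepipeds of volume $Cw^d$ and $Cw^d\kappa^{m-1}$.

The region in the lower bound contains the $cw$-neighborhood of the image of a concentric half-size copy of $U^-(e,\kappa)$. Hence it contains a parallelepiped of volume $cw^d\kappa^{m-1}$. It also lies within distance $1/B$ of $M$. All three claims now follow from (2) and the density bounds, because $w^d\ge C_0^d\ln n/n$. ∎

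**Lemma 6.2** *$M$ survives SCREENING.*

*Proof.* The first test holds because $\epsilon\le\vartheta$. By (2), every point of $M$ is within $C(\ln n/n)^{1/D}+\epsilon\le Cw^{2/D}\le\vartheta$ of some $\tilde X_i$.

The points $\tilde X_i$ and $R_M(\tilde X_i)$ are within $C\epsilon$ of $Y_i+V_i$ and $Y_i-V_i$, respectively. The $C\epsilon$-neighborhood of any sphere has probability $O(\epsilon)$. By (2), the two counts in the third test therefore differ by at most $Cwn\le\vartheta n$. ∎

### 6.2 Imbalance of the true manifold

We cancel the weights with a Newtonian field, as in the PDE approach to random matching [4]. We need two inequalities for the average $\bar\xi$ of $n$ independent centered copies of a variable $\xi$ [7, Chapters 12 and 15].

For real $\xi$ and $p\ge2$, Rosenthal's inequality gives
$$\mathbb E|\bar\xi|^p\le C_p\big((\mathbb E\xi^2/n)^{p/2}+n^{1-p}\mathbb E|\xi|^p\big).$$
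Next let $\xi$ take values in a separable Banach space, with $\|\xi\|\le b$ and $\mathbb E\ell(\xi)^2\le v$ for all functionals $\ell$ of norm 1. Talagrand's inequality gives, with probability at least $1-e^{-t}$,
$$\|\bar\xi\|\le2\mathbb E\|\bar\xi\|+C\sqrt{vt/n}+Cbt/n.$$

**Lemma 6.3** *Outside a further event of probability $n^{-2}$, we have $I(M)\le Cw$.*

*Proof.* Fix a window, let $\psi$ be the real or imaginary part of some $\psi_{\alpha\beta}$, and put $p=2d$. Let $k$ be the multiple of $x/|x|^d$ whose divergence is the unit point mass, and let $k_w=K_w*k$. Then $|k_w(x)|\le C(|x|+w)^{1-d}$. The field
$$F(x)=\frac1n\sum_i\psi(x_i,u_i)k_w(x-x_i)$$
has divergence $K_w*\mu^M_\psi$. Samples outside the window contribute zero. The summands are centered by (N1), and $x_i$ has density at most $C$.

The integral $J=\int_{\Delta_1}|k_w|^2$ is $O(1)$ for $d=1$, $O(\ln(1/w))$ for $d=2$, and $O(w^{2-d})$ for $d\ge3$. Our choice of $w$ gives
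$$J/n\le Cw^2,\qquad w^{1-d}\ln n/n\le w.$$
Since $\int_{\Delta_1}|k_w|^p\le CJw^{(1-d)(p-2)}$, Rosenthal's inequality yields $\mathbb E\|F\|_{L^p(\Delta)}\le Cw$.

Apply Talagrand's inequality in $L^p(\Delta)$ with $b=Cw^{1-d}$. By Young's convolution inequality we may take $v=C\|k_w\|^2_{L^s(\Delta_1)}$, where $1/s=1/2+1/p$. As $s<2$, this is $O(1)$ for $d\le2$ and $O(J)$ for $d\ge3$. In all cases $v\ln n/n\le Cw^2$. So for every fixed $A$ we have $\|F\|_{L^p}\le C_Aw$ with probability at least $1-n^{-A}$.

Take a union bound over $|\alpha|+|\beta|\le n$ and over a net of windows whose mesh is a sufficiently high power of $1/n$. Only feet well inside the window affect $K_w*\mu^M_\psi$ on $\Delta$. This function therefore depends on the window with a Lipschitz constant polynomial in $n$, and the bound extends to all windows. For $|\alpha|+|\beta|>n$, Lemma 6.1(i) gives $\|\mu^M_\psi\|_*\le C$, which suffices because $1/n\le w$. ∎

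**Lemma 6.4** *Every survivor $N$ satisfies $|\tilde I(N)-I(N)|\le Cw$.*

*Proof.* Replacing $X_i$ by $\tilde X_i$ moves $x_i$ by at most $2w$ and $u_i$ by at most $3w$. By Lemma 6.1(i), the change in the weights alters $K_w*\mu^N_{\psi_{\alpha\beta}}$ on $\Delta$ by at most $Cw(|\alpha|+|\beta|)$. The change in the positions alters it by the divergence of
$$-\frac1n\sum_i\psi_{\alpha\beta}(x_i,u_i)\,(\tilde x_i-x_i)\int_0^1K_w\big(x-x_i-s(\tilde x_i-x_i)\big)\,ds.$$
The same lemma bounds this field by $Cw$. ∎

## 7 Coarse estimate

Let $H=d_H(M,N)$, and suppose that $0<H<1$. Then there are $y_0\in M$ and $y_1\in N$ such that $|y_0-y_1|=H$ and the segment $y_0y_1$ is normal to both manifolds. To see this, take a point of one manifold at distance $H$ from the other, together with its foot. The segment is normal at the foot. It is also parallel to the gradient of the distance function, which is maximized at the first point, so it is normal there too.

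**Lemma 7.1** *Fix $H_0>0$. If $w$ is small enough in terms of $H_0$, every survivor $N$ satisfies $d_H(M,N)<H_0$.*

*Proof.* Both $M$ and $N$ pass the first two tests, so $H\le1/3+2\vartheta<0.34$. Suppose that $H\ge H_0$.

Start at $z_0=y_0$ and reflect alternately in $y_1$ and $y_0$ to obtain $z_1,z_2,\dots$. The point $z_{j-1}$ is at distance $jH$ from the center of the $j$th reflection. As long as $jH<1$, this center is its foot on the corresponding manifold, so the reflection agrees with $R_N$ or $R_M$.

Let $J$ be the least integer with $JH>0.35$. Then $JH<0.7$ and $J\le1+1/H_0$. By the first test, no $\tilde X_i$ lies within $0.01$ of $z_{J-1}$.

Put $\rho=9^{-J}/(100B)$. By (2), a fraction at least $c\rho^D$ of the points $\tilde X_i$ lies within $\rho$ of $z_0$ when $w$ is small. Each mirror map is 9-Lipschitz within distance $3/4$ of its manifold. By the third test and induction, a fraction at least $c\rho^D-j\vartheta$ lies within $9^j\rho$ of $z_j$ for $j<J$. For small $w$ this fraction is positive at $j=J-1$, a contradiction. ∎

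## 8 Refined estimate

In this section $N\in\mathcal M$ satisfies $I(N)\le Cw$, as $M$ does. We will choose a small constant $r_0$ in Section 8.3. It determines $C_0$ through Lemma 6.1, and **the constants $c$ and $C$ do not depend on it**. We assume that
$$w\le H=d_H(M,N)\le r_0^2.$$
A term is written $o(1)$ if it is at most $w/H$ times a constant depending on $D$, $B$ and $r_0$. Our aim is to show that $w/H$ cannot be small.

Choose coordinates with origin $y_0$ and with the $x$-plane tangent to $M$. By Lemma 5.2 they form a window of both manifolds. Let $f$ and $f+h$ describe $M$ and $N$. Then $f(0)=0$, $\nabla f(0)=0$ and $|h(0)|=H$. Put
$$\eta=h/H,\qquad e=\eta(0),\qquad\varrho=|x|+r_0.$$

We first note that
$$|\eta(x)|\le1+C|x|^2\quad\text{on }\Delta_{4c_0}.\tag{3}$$
Indeed, the point $(x,f(x)+h(x))$ is within $H$ of $M$. So it equals $(\bar x-\nabla f(\bar x)^Tu,\ f(\bar x)+u)$ for some $\bar x$ and some $|u|\le H$. It follows that $|\bar x|\le2|x|$ and $|x-\bar x|\le CH|x|$. Now $h(x)=u+f(\bar x)-f(x)$ gives (3). Since $|\nabla^2h|\le2.2$, Taylor's formula also gives $|\nabla h|\le C\sqrt H$ on $\Delta_{3c_0}$.

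### 8.1 The balance identity

We deform $M$ into $N$ through the graphs of $f_\tau=f+\tau h$ for $0\le\tau\le1$. Each $f_\tau$ satisfies (1). Let $(x(\tau),u(\tau))$ be the $f_\tau$-coordinates of a fixed point. Differentiating the equation $\Xi_{f_\tau}(x,u)=\text{constant}$ gives
$$Q\dot x=\nabla h(x)^Tu-S^Th(x),\qquad\dot u=-h(x)-S\dot x,\tag{4}$$
where $S=\nabla f_\tau(x)$ and $Q$ is the matrix of Lemma 5.3 for $f_\tau$. Both velocities are $O(\sqrt H)$. Thus a point that has coordinates with $|x|\le2c_0$ and $|u|\le0.35$ for one $\tau$ has coordinates for all $\tau$. The sums below run over the samples with this property. They include every sample that affects $K_w*\mu_\psi^M$ or $K_w*\mu_\psi^N$ on $\Delta$.

For a quantity $Z$ depending on $x\in\Delta$, a sample $i$ and a time $\tau$, define its local average by
$$\langle Z\rangle(x)=\frac1n\sum_i\int_0^1K_w(x-x_i(\tau))\,Z\,d\tau.$$
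Lemma 6.1(i) gives $\langle1\rangle\le C$. Inside an average, $u$, $Q$ and $S$ take their values for sample $i$ at time $\tau$. Functions of $x$ are evaluated at the center $x$. With this convention, put
$$a=Q^{-1}\big(\nabla\eta^Tu-S^T\eta\big),\qquad b=-\eta-Sa,\qquad\mathcal L\Phi=a\cdot\nabla_x\Phi+b\cdot\nabla_u\Phi.\tag{5}$$
Wherever the kernel is nonzero, we have $|S|\le C(|x|+w+\sqrt H)\le C\varrho$.

**Lemma 8.1** *Let $\psi(x,u)$ be smooth and odd in $u$. There is a field $F_\psi$ with $\|F_\psi\|_{L^{2d}(\Delta)}\le C_\psi w/H$ such that*
$$\int_\Delta\langle\mathcal L(\psi\zeta)\rangle\,dx=\int_\Delta F_\psi\cdot\nabla\zeta\,dx\qquad\text{for all }\zeta\in H_0^1(\Delta).$$
*The constant $C_\psi$ depends on $\psi$ only through bounds on finitely many derivatives in $\{|x|,|u|\le1\}$.*

*Proof.* Multiply $\psi$ by a cutoff that is even in $u$ and equals 1 on $\{|x|,|u|\le1/2\}$. Expand the product in a Fourier series $\sum c_{\alpha\beta}\psi_{\alpha\beta}$. Then $\sum|c_{\alpha\beta}|(1+|\alpha|+|\beta|)\le C_\psi$, and hence
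$$\|\mu_\psi^N-\mu_\psi^M\|_*\le C_\psi w.\tag{6}$$

By density we may take $\zeta$ smooth and compactly supported. Differentiate $\psi(x_i,u_i)\,(K_w*\zeta)(x_i)$ in $\tau$, integrate over $[0,1]$, and average over the samples. This gives
$$\frac1H\int\zeta\,K_w*(\mu^N_\psi-\mu^M_\psi)\,dx=\int\Big\langle\psi\,\frac{\dot x_i}H\cdot\nabla\zeta+\Big(\nabla_x\psi\cdot\frac{\dot x_i}H+\nabla_u\psi\cdot\frac{\dot u_i}H\Big)\zeta\Big\rangle dx,$$
where, in this formula only, $\psi$ and its derivatives are evaluated at $(x_i,u_i)$.

Substitute (4), and replace the argument $x_i$ of $h$, $\nabla h$, $\psi$ and $\nabla\psi$ by $x$. The integrand becomes $\langle\mathcal L(\psi\zeta)\rangle$. These four functions are bounded and Lipschitz, $|x-x_i|\le w$, and $\langle1\rangle\le C$. So the replacement changes the coefficients of $\zeta$ and $\nabla\zeta$ by at most $C_\psi w/H$. Write the change in the coefficient of $\zeta$ as a divergence, and use (6) for the left side. ∎

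We next isolate one component of $\eta$ by using only samples whose displacement points nearly in that direction.

**Lemma 8.2** *Let $\bar e\in\mathbb R^m$ be a unit vector, let $\eta'$ be the part of $\eta$ orthogonal to $\bar e$, and let $r_0\le\kappa\le\sigma$. Then*
$$\operatorname{div}\big(A\nabla(\eta\cdot\bar e)+F+F_0\big)=G\quad\text{in }\Delta,$$
*where $A$ is symmetric with eigenvalues in $[c,C]$, $\|F_0\|_{L^{2d}}=o(1)$, and*
$$|F|\le C(\kappa|\nabla\eta|+\varrho),\qquad|G|\le C+\frac C\kappa\big(|\eta'|+\varrho|\nabla\eta|+\varrho^2\big).$$

*Proof.* Fix a smooth odd function $\chi_1$ that is supported in $[-1,1]$, nonnegative on $[0,1]$, and equal to 1 on $[1/4,3/4]$. Fix a smooth radial function $\chi_2\ge0$ that is supported in the unit ball and equal to 1 on the ball of radius $1/2$. Apply Lemma 8.1 to
$$\psi(u)=\kappa^{1-m}\chi_1(u_{\bar e}/\sigma)\,\chi_2(u'/\kappa).$$
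We obtain $\operatorname{div}(\langle\psi a\rangle-F_\psi)=\langle\nabla_u\psi\cdot b\rangle$. Let $G$ be the right side, and put $F_0=-F_\psi$ and $A=\langle\psi u_{\bar e}Q^{-1}\rangle$.

The product $\psi u_{\bar e}$ is nonnegative, vanishes outside $U(\bar e,\kappa)$, and is at most $C\kappa^{1-m}$. On $U^-(\bar e,\kappa)$ it is at least $c\kappa^{1-m}$. Lemmas 5.3 and 6.1(ii) therefore bound the eigenvalues of $A$ as claimed.

On the support of $\psi$, (5) gives
$$a=u_{\bar e}Q^{-1}\nabla(\eta\cdot\bar e)+O(\kappa|\nabla\eta|+\varrho).$$
Averaging gives the bound on $F$. The derivative of $\psi$ is $O(\kappa^{1-m})$ along $\bar e$ and $O(\kappa^{-m})$ in the orthogonal directions. Since $|Sa|\le C\varrho(|\nabla\eta|+\varrho)$, the bound on $G$ follows as well. ∎

### 8.2 The error near its maximum

**Lemma 8.3** *There is a constant $r_1>0$, independent of $r_0$, with the following property. If $r_0\le r_1$ and $w/H$ is small enough in terms of $r_0$, then $\|\nabla\eta\|_{L^2(\Delta_{r_1})}\le C$, and*
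$$|\eta-e|\le C\varrho,\qquad|1-\eta\cdot e|\le C\varrho^2\qquad\text{on }\Delta_{r_1}.$$

*Proof.* Put $\Omega(r)=\sup_{\Delta_r}|\eta-e|$. Take $\gamma$ and $\kappa_*$ from Lemma 5.4 for the eigenvalue bounds in Lemma 8.2. Let $r_1\le\min\{\sigma,c_0/4\}$. We take $w/H$ so small that all $o(1)$ terms are at most $r_0^2$.

First apply Lemma 8.2 to the $m$ coordinate directions, with $\kappa=r_1$. For $r_0\le r\le2r_1$, on $\Delta_{2r}$ we have
$$|F+F_0|+r|G|\le Cr_1|\nabla\eta|+Cr/r_1+|F_0|.$$
Fix $r_1$ so small that the coefficient of $|\nabla\eta|$ is at most $\kappa_*$, and treat $r_1$ as a constant from now on. Lemma 5.4(i), applied to $\eta-e$, gives
$$[\nabla\eta]_r\le C\big(\Omega(2r)+r^2\big)\qquad(r_0\le r\le2r_1).\tag{7}$$
By (3), $\Omega$ is bounded, so the case $r=r_1$ is the $L^2$ bound.

Next let $r_0\le r\le r_1$, and apply Lemma 8.2 with $\bar e=e$ and $\kappa=r$. By (3), the function $\phi=1+Cr^2-\eta\cdot e$ is nonnegative on $\Delta_{2r}$ for a suitable $C$, and $\phi(0)=Cr^2$. It satisfies the hypothesis of Lemma 5.4(ii) with
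$$E=C\big(r|\nabla\eta|+r+\Omega(2r)\big)+|F_0|.$$
By (7), $[E]_{2r}\le C(r^2+r\Omega(4r))$. Therefore
$$1-\eta\cdot e\le C\big(r^2+r\Omega(4r)\big)\quad\text{on }\Delta_r.\tag{8}$$

Since $|\eta-e|^2=|\eta|^2-1+2(1-\eta\cdot e)$, inequalities (3) and (8) give
$$\Big(\frac{\Omega(r)}r\Big)^2\le C\Big(1+\frac{\Omega(4r)}{4r}\Big)\qquad(r_0\le r\le r_1).$$
For $r_1\le r\le4r_1$, the ratio $\Omega(r)/r$ is bounded by a constant. So its supremum $T$ over $[r_0,4r_1]$, which is finite, satisfies $T^2\le C(1+T)$. Hence $T\le C$. Together with (3) and (8), this proves both pointwise bounds. ∎

### 8.3 A function that cannot be balanced

**Lemma 8.4** *There is a choice of $r_0$, depending only on $D$ and $B$, for which the assumptions of this section imply that $w/H$ is at least a positive constant depending only on $D$ and $B$.*

*Proof.* Suppose that $w/H$ is small enough for Lemma 8.3 to apply. Write $u=u_ee+u'$, and define
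$$R=\sqrt{|x|^2+|u'|^2+r_0^2},\qquad\Lambda=u\cdot(\eta(x)-e).$$
Thus $R$ is a smoothed distance from the common normal line. The role of $\Lambda$ is that it increases whenever a foot moves quickly.

We work in $\Delta_{r_1}$, where $\varrho\le2R$ and $R\le1$. Because $|u|<0.4$, Lemma 8.3 gives
$$|\Lambda|\le|u_e|\,|1-\eta\cdot e|+|u'|\,|\eta-e|\le CR^2.$$
Fix a constant $L$ such that $L\ge1+|\Lambda|/R^2$.

By (5), $\nabla\eta^Tu=Qa+S^T\eta$. Hence
$$\mathcal L\Lambda=a\cdot Qa+a\cdot S^T\eta-\eta\cdot(\eta-e)-Sa\cdot(\eta-e).$$
Here $a\cdot Qa\ge|a|^2/2$, and the two terms containing $S$ are $O(R|a|)$. Also $\eta\cdot(\eta-e)=|\eta-e|^2+\eta\cdot e-1=O(R^2)$. This gives the first of the following estimates, and the other two follow directly from (5) and Lemma 8.3:
$$\mathcal L\Lambda\ge\tfrac14|a|^2-CR^2,\qquad|\mathcal LR|\le C(|a|+R),\qquad|\mathcal Lu_e+\eta\cdot e|\le C\varrho|a|.\tag{9}$$

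For a large constant $\lambda\ge1/r_1$, define
$$\Phi=R^{-D}\Big(\frac\Lambda{R^2}\cosh(\lambda u_e)-L\sinh(\lambda u_e)\Big).$$
This function is odd in $u$. We consider $|x|\le1/\lambda$ and require $r_0\le1/(2\lambda)$. Then $\lambda\varrho\le2$, and $\eta\cdot e\ge1/2$ if $\lambda$ is large.

Put $W=R^{-D}\cosh(\lambda u_e)$ and $t=|a|/R$. The chain rule splits $\mathcal L\Phi$ into three parts, which we bound by (9).

- Differentiating $\Lambda$ contributes at least $W(t^2/4-C)$.
- Differentiating the powers of $R$ contributes at least $-CW(1+t)$.
- Differentiating $u_e$ contributes $\lambda W\big(L-\Lambda R^{-2}\tanh(\lambda u_e)\big)(-\mathcal Lu_e)$. The middle factor lies in $[1,2L]$, so this is at least $W(\lambda/2-Ct)$.

None of these constants depends on $\lambda$ or $r_0$. So we can fix $\lambda$ such that
$$\mathcal L\Phi\ge W(1+t^2/8).$$

Let $\chi(x)$ be a smooth cutoff with values in $[0,1]$, supported in $\Delta_{1/\lambda}$ and equal to 1 on $\Delta_{1/(2\lambda)}$. Since $|\Phi|\le CW$ and $|a|\le t$,
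$$\mathcal L(\chi^2\Phi)\ge W\big(\chi^2(1+t^2/8)-Ct\chi|\nabla\chi|\big)\ge W\big(\chi^2-C|\nabla\chi|^2\big).$$

We integrate the local average of this inequality. Where $\nabla\chi\ne0$ we have $R\ge1/(2\lambda)$, so the negative term contributes at least $-C$, independently of $r_0$. Where $|x|\le r_0$ and $u\in U^-(e,r_0)$, we have $\chi=1$ and $W\ge(2r_0)^{-D}$. Lemma 6.1(ii) gives
$$\int\langle\mathcal L(\chi^2\Phi)\rangle\,dx\ge c\,r_0^{-D}\,r_0^{d}\,r_0^{m-1}-C=\frac c{r_0}-C.\tag{10}$$
We now fix $r_0$ so small that the right side is at least 1.

On the other hand, $\chi^2\Phi=\sum_{j=0}^m\psi_j\zeta_j$, where $\psi_0=-LR^{-D}\sinh(\lambda u_e)$ and $\zeta_0=\chi^2$. For $j\ge1$, $\psi_j$ is the $j$th component of $R^{-D-2}\cosh(\lambda u_e)\,u$, and $\zeta_j$ is the $j$th component of $\chi^2(\eta-e)$. Each $\psi_j$ is smooth and odd in $u$, with derivatives bounded in terms of $r_0$. By Lemma 8.3, $\|\nabla\zeta_j\|_{L^2}\le C$. Lemma 8.1 shows that the left side of (10) is $o(1)$. Since it is at least 1, the ratio $w/H$ is bounded below by a positive constant. ∎

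## 9 Homeomorphism

**Lemma 9.1** *If $M,N\in\mathcal M$ and $H=d_H(M,N)$ is below a small constant, then $\pi_M:N\to M$ is a diffeomorphism and $N$ is isotopic to $M$.*

*Proof.* The kernel of the derivative of $\pi_M$ is the normal space at the foot. By Lemma 5.2, the restriction of $\pi_M$ to $N$ is thus a local diffeomorphism. Its image is open and closed. The image meets every component of $M$, because distinct components are at distance at least 2. So the map is onto.

Suppose that two points of $N$ had the same foot. Their chord would be normal to $M$ and have length at most $2H$. By Lemmas 5.1(ii) and 5.2, it would also make an angle $O(\sqrt H)$ with the tangent space of $M$, which is impossible. So the map is injective. Sliding each point of $N$ along the segment to its foot gives the isotopy. ∎

## 10 Finale

*Proof of the Main Theorem.* Choose $r_0$ as in Lemma 8.4, then $C_0$ as in Lemma 6.1(ii), and finally $w_0$ small enough for all the lemmas. This order is legitimate because the constants used to choose $r_0$ do not depend on $C_0$.

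The events of Section 6 hold together with probability at least $1-3n^{-2}\ge1-1/n$, since $w\le w_0$ forces $n$ to be large. They involve only the unperturbed samples.

On these events $M$ survives by Lemma 6.2, and $\tilde I(M)\le Cw$ by Lemmas 6.3 and 6.4. Every output $N$ thus has $\tilde I(N)\le Cw$, and so $I(N)\le Cw$. Lemma 7.1 gives $d_H(M,N)\le r_0^2$. Either $d_H(M,N)<w$, or Lemma 8.4 applies. In both cases $d_H(M,N)=O(w)$. Lemmas 5.2 and 9.1 give the other two properties. ∎

*Proof of Proposition 4.1.* Let $M$ be a unit $d$-sphere centered at the origin. Let $q(y,v)$ be proportional to $\chi(|v|^2)^2$, where $\chi\ge0$ is smooth, positive at zero, and vanishes on $[1/9,\infty)$. Conditions (N1)–(N3) hold for large $B$. The Lebesgue density of $P$ has a smooth, compactly supported square root.

Translate the whole instance by a vector of length $s\le1$. The two manifolds are at Hausdorff distance $s$, so no output is within $s/3$ of both. The two laws are at Hellinger distance at most $Cs$, so their $n$-fold products are at total variation distance at most $Cs\sqrt n$. With $s=c/\sqrt n$ this is at most $1/3$. Every method then errs by at least $s/3$ with probability at least $1/3$ on one of the two instances.

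With $s=\epsilon$, the adversary can undo the translation, and the same conclusion holds. Taking the larger of the two values of $s$ proves the claim. ∎

## 11 Conclusion

Faithful reconstruction at a fixed noise amplitude does not require a known noise law, or the same law at different points. Under the bounds (N2) and (N3), symmetry of the normal noise determines the manifold, and it locates curves and surfaces at almost the parametric rate.

Three questions remain. The first is to find a polynomial-time algorithm with the same guarantee. The second is the optimal rate for $d\ge3$ and $\epsilon=0$, where our upper and lower bounds do not match. The third is the dependence on $B$. Our constants grow very quickly with $B$, so, unlike the bound in [9], ours is not uniform as the amplitude tends to zero. The Gaussian computation in Section 4 suggests that some deterioration is unavoidable.

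## Appendix

### Proof of Lemma 5.2

We may assume that $H$ is small. Let $\theta$ be a unit tangent vector of $N$ at $y'$. By Lemma 5.1(iii), $N$ contains a point $y'+\sqrt H\,\theta+O(H)$. So $M$ contains a point $y+\sqrt H\,\theta+O(H)$. By Lemma 5.1(ii), this point is within $O(H)$ of the affine tangent space of $M$ at $y$. Dividing by $\sqrt H$ gives the claim. ∎

### Proof of Lemma 5.3

The map $\Xi_g$ has bounded derivative. Change variables from $(x,u)$ to $(x,z)$, where $z=g(x)+u$. For a fixed $z$ that occurs, $|z-g(x)|\le0.45$ throughout $\Delta_{3c_0}$, because $g$ varies by at most $0.6c_0$ there.

The first component of $\Xi_g$ becomes $x-\nabla g(x)^T(z-g(x))$. Its derivative in $x$ is $Q$, whose eigenvalues lie in $[1/2,2]$ by (1). So this component expands distances in $x$ by a factor at least $1/2$. It is also Lipschitz in $z$, and the second component is $z$ itself. The inverse therefore exists and is Lipschitz. ∎

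### Proof of Lemma 5.4

We use two classical facts about weak solutions of $\operatorname{div}(A\nabla\bar\phi)=0$ in a ball [17, Theorems 8.20 and 8.22]. Harnack's inequality says that a nonnegative solution satisfies $\sup\bar\phi\le C\inf\bar\phi$ on the concentric ball of half the radius. The De Giorgi–Nash estimate, with the Caccioppoli and Poincaré inequalities, gives an exponent $2\gamma\in(0,1]$ such that
$$\mathcal E(\bar\phi,\theta s)\le C\theta^{2\gamma}\mathcal E(\bar\phi,s)\qquad(0<\theta\le1).$$
Here $\mathcal E(\phi,s)$ is $s$ times the root mean square of $|\nabla\phi|$ on the concentric ball of radius $s$. For $d=1$ both facts are elementary, since $A\bar\phi'$ is constant.

Rescale so that $r=1$, and put $Z=\|\phi\|_{L^2(\Delta_2)}+[E]_2$.

Consider (i). Test the $j$th equation with $\chi^2\phi_j$, where $\chi$ is a cutoff equal to 1 on $\Delta_{3/2}$, and sum over $j$. For small $\kappa_*$ the terms quadratic in $\nabla\phi$ can be absorbed, giving $\|\nabla\phi\|_{L^2(\Delta_{3/2})}\le CZ$.

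Take a ball $U$ with center in $\Delta_1$ and radius $s\le1/2$. Let $\bar\phi_j$ solve the homogeneous equation for $A_j$ in $U$, with the boundary values of $\phi_j$. Testing with $\phi_j-\bar\phi_j$ and using Poincaré's inequality gives
$$\mathcal E(\phi-\bar\phi,s)\le C\kappa_*\mathcal E(\phi,s)+Cs^\gamma Z.$$
Consequently
$$\mathcal E(\phi,\theta s)\le\big(C\theta^{2\gamma}+C_\theta\kappa_*\big)\mathcal E(\phi,s)+C_\theta s^\gamma Z.$$
Choose $\theta$, and then $\kappa_*$, so that the factor in parentheses is at most $\theta^\gamma/2$. Iterating from $s=1/2$ gives $\mathcal E(\phi,s)\le Cs^\gamma Z$ for all $s\le1/2$. With the $L^2$ bound for larger balls, this shows $[\nabla\phi]_1\le CZ$. By Morrey's growth theorem [17, Theorem 7.19], it also bounds the $\gamma$-Hölder seminorm of $\phi$ on $\Delta_1$ by $CZ$. The bound on $\sup|\phi|$ follows.

Consider (ii). Let $\bar\phi$ solve the homogeneous equation in $\Delta_2$ with the boundary values of $\phi$. It is nonnegative by the maximum principle. The difference $\phi-\bar\phi$ satisfies the same inhomogeneous equation as $\phi$ and has zero boundary values. Its $H^1$ norm is therefore at most $C[E]_2$. By (i), it is bounded by $C[E]_2$ on $\Delta_1$. Harnack's inequality for $\bar\phi$ completes the proof. ∎
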